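\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\newtheorem{question}{\textbf{Question}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\VE}{V_{\mathrm{ESP}}}

\begin{document}

\title{Monetizing Edge Service by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
An Edge Service Provider (ESP) posts prices to Mobile Users (MUs) and observes only what they pay.
Wang, Gao, Wang, and Luo state that, for bounded demand that decreases in the price and vanishes above a known level, the ESP can earn a constant fraction of the best fixed-price revenue up to a constant loss.
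We give a simpler proof of this guarantee by replacing their exponential weights with reciprocal weights.
The learning analysis then reduces to one completed square.
We recover their inequality with its benchmark and constants, and we remove the doubly logarithmic factor from the loss.
Some change is unavoidable: their policy never offers the minimum price, and the inequality as printed can fail for it.
For that policy we prove the inequality against all prices from its lowest candidate upward, using the classical argument.
Finally, for nonincreasing step sizes, we prove their bound on the MU's online strategy with a single Lyapunov function and no duality theory.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\subsection{Background and Motivation}
\IEEEPARstart{E}{dge} computing lets a Mobile User (MU) pay an Edge Service Provider (ESP) to run part of a computation.
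Wang \textit{et al.} \cite{source} model this market as two online problems.
\begin{itemize}
\item The ESP has to find a good price without knowing the demand curves.
\item The MU has to ration a monthly data cap without knowing his future needs.
\end{itemize}

Their main result, Theorem 3 of \cite{source}, concerns the ESP.
Its proof uses exponential weights.
It bounds the range of the revenue estimates, separates exploration from exploitation, and applies three estimates for exponentials and logarithms.
The logarithm of the number of prices remains in the loss.
This leads to our first question.
\begin{question}
Can the ESP's guarantee be obtained without these estimates?
\end{question}

Their Theorem 2 concerns the MU.
Its proof sets up a second optimization problem over all slowly varying shadow prices, dualizes it, and exhibits a dual solution.
This leads to our second question.
\begin{question}
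Can the MU's guarantee be read directly from the update rule?
\end{question}

\subsection{Main Results and Key Contributions}
We regard the pricing guarantee as the main theorem, and we answer both questions.
The pricing results assume bounded, decreasing demand that is fixed before the current price is drawn (Assumption \ref{as:demand}).
\begin{itemize}
\item \textit{A Simpler Proof of the Pricing Guarantee:}
We use a rational potential function, for which the exploration probability is just what is needed to complete a square.
The proof consists of this square and the definition of a minimum, followed by the usual expectation and rounding steps (Lemma \ref{lem:path} and Theorem \ref{thm:esp}).
The price of this simplicity is one scalar equation to solve in each slot.

\item \textit{The Original Constants and a Smaller Loss:}
With $N$ MUs, maximal task size $\bar c$, and maximal price $\bar E$, the policy earns a fraction $1-2\epsilon$ of the benchmark up to a loss of $2N\bar E\bar c/\epsilon^2$.
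The inequality printed in \cite{source} follows for all its parameter values (Corollary \ref{cor:source}).
When \cite{source} uses at most two candidate prices, we may use a static random price instead.

\item \textit{The Original Policy:}
The printed inequality is false for the policy of \cite{source}, so either the policy or the benchmark has to change (Section \ref{sec:examples}).
The results above change the policy.
Proposition \ref{prop:exp} keeps the policy and restricts the benchmark as the proof in \cite{source} tacitly does.
Its proof is the classical one, and we claim no new method there.

\item \textit{A Direct Proof of the MU's Guarantee:}
For the unchanged MU strategy with nonincreasing step sizes, one telescoping inequality gives the original bound (Theorem \ref{thm:mu}).
\end{itemize}

Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:model} sets up the model.
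Sections \ref{sec:mu} and \ref{sec:esp} treat the MU and the ESP.
Section \ref{sec:examples} gives examples, and Section \ref{sec:end} concludes.
The appendices contain the proofs, which invoke no result of the cited papers.

\section{Literature Review}\label{sec:lit}
Two lines of work bear on this paper: online pricing and online allocation.

\subsection{Online Pricing}
Blum \textit{et al.} in \cite{bkrw} applied the Exp3 algorithm \cite{exp3} to buyers with values in $[1,h]$.
They obtained a fraction $1-\epsilon$ of the best fixed-price revenue with loss $O(\epsilon^{-2}h\log h\log\log h)$.
Blum and Hartline in \cite{bh} obtained loss $O(\epsilon^{-3}h\log\log h)$ by exploring high prices more often.
The policy of \cite{source} is of this type, and we keep its exploration rule and price rounding.
The simplest earlier proof we know is this exponential-weights argument; see \cite{hartline} for a recent exposition with uniform exploration.
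Bubeck \textit{et al.} in \cite{multi} replaced $h$ by the best price at the cost of logarithmic factors, which gives a bound incomparable to ours.

Reciprocal-square weights are due to Audibert and Bubeck \cite{inf}, who used them to remove a logarithm from the bandit regret.
Our policy is a price-weighted version of their Poly INF.
Later analyses use the Tsallis entropy together with divergence or local-norm estimates \cite{alt,zs,lo}, and Zhang \cite{zhang} also combines such weights with added exploration.
Our potential is the reciprocal barrier of Batson \textit{et al.} \cite{bss}, minimized over the position of the barrier as in the regularization view of \cite{alo,pv}.

\subsection{Online Allocation}
Jenatton \textit{et al.} in \cite{jenatton} studied online primal-dual methods with non-additive penalties.
Their bound contains the same fluctuation measure as that of \cite{source}, and they also derive it by dualizing a problem over multiplier sequences.
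Our Lyapunov function combines Zinkevich's squared distance \cite{zinkevich} with a summation-by-parts term, in the spirit of drift analysis \cite{neely}.
Braverman \textit{et al.} in \cite{pacing} control reward and spending with one potential, for a different algorithm and benchmark.

What this paper adds is the completed-square analysis with its resulting pricing bound, and the direct proof for the MU.
The algorithmic ingredients come from the works above.

\section{System Model}\label{sec:model}
We use the model of \cite{source}, with $N$ MUs and $T$ slots.

\subsection{MU Model}
We omit the MU's index.
In slot $t$, he chooses $a_t=(x_t,z_t)$ with $0\le z_t\le x_t\le1$, where $x_t$ is the content acquired and $z_t$ is the part executed at the edge.
At the edge price $p_t$, his slot payoff and data usage are
\begin{align*}
f_t(x,z)&\triangleq U_t(x)-E_t\big((x-z)c_t\big)-p_tc_tz,\\
h_t(x,z)&\triangleq d_tx+r_tz.
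\end{align*}
Here $d_t\in[0,\bar d]$, $r_t\in[0,\bar r]$, and $c_t\in[0,\bar c]$.
The utility $U_t$ is increasing and concave, and the local cost $E_t$ is increasing and convex.
With data cap $Q$, overage fee $\pi>0$, and subscription fee $\Pi$, his monthly payoff is
\begin{equation*}
S(a)\triangleq\sum_{t=1}^Tf_t(a_t)-\pi\Big[\sum_{t=1}^Th_t(a_t)-Q\Big]^+-\Pi .
\end{equation*}

\subsection{ESP Revenue}
If MU $n$ is offered the price $p$ in slot $t$, he pays $p\,c_{n,t}z_{n,t}(p)$, where $z_{n,t}(p)\in[0,1]$.
Let $\VE(\cdot)$ be the total payment collected by a policy.
Given a minimum price $\pmin>0$, the total demand and the benchmark are
\begin{equation*}
D(p)\triangleq\Ex\sum_{n,t}c_{n,t}z_{n,t}(p),\qquad
V^\star\triangleq\sup_{p\ge\pmin}pD(p).
\end{equation*}

\begin{assumption}\label{as:demand}
The demand curves of slot $t$ are fixed before the prices of slot $t$ are drawn.
The function $D$ is nonincreasing and vanishes above a known price $\bar E\ge\pmin$.
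\end{assumption}

The analysis in \cite{source} treats the curves as fixed in advance, and then $V^\star$ is exactly its \textit{ex post optimal revenue}.
We also allow the curves to depend on earlier slots.
In that case, $D$ refers to the curves that arise while the policy runs.
Appendix \ref{app:model} checks that the MUs of \cite{source} satisfy Assumption \ref{as:demand} when $\bar E$ bounds all the marginal costs $E_t'(\bar c)$.

\section{MU Online Strategy}\label{sec:mu}
\subsection{Basic Idea and Strategy}
The strategy $\mathcal A$ of \cite{source} charges data usage at a shadow price $\lambda_t$ and compares the usage with the quota $q\triangleq Q/T$.
Starting from $\lambda_1=0$, it sets
\begin{align}
\hat a_t&\in\arg\max_a\ \{f_t(a)-\lambda_th_t(a)\},\label{eq:greedy}\\
\lambda_{t+1}&=\operatorname{Proj}_{[0,\pi]}\big(\lambda_t+\eta_t[h_t(\hat a_t)-q]\big).\label{eq:update}
\end{align}
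In \cite{source}, the maximizer in (\ref{eq:greedy}) is written in closed form (see Appendix \ref{app:model}).
Our proof works for any maximizer.

\subsection{Performance Analysis}
Let $a^*$ maximize $S$ in hindsight.
The bound involves two quantities.
\begin{definition}[Divergence and Fluctuation]\label{def:psi}
Let $l_t\triangleq q-h_t(a_t^*)$, let $\bar l$ be the mean of $l_1,\dots,l_T$, and let $C_t\triangleq t\bar l-\sum_{i\le t}l_i$. Then
\begin{equation*}
\Xi\triangleq\max\{q,|q-\bar d-\bar r|\},\qquad \Psi\triangleq\max_t|C_t|.
\end{equation*}
\end{definition}

\begin{theorem}\label{thm:mu}
If $\eta_1\ge\dots\ge\eta_T>0$, then the strategy $\mathcal A$ satisfies
\begin{equation*}
S(a^*)-S(\hat a)\le\frac{\pi^2}{2\eta_T}+\Big(\frac{\Xi^2}{2}+\Xi\Psi\Big)\sum_{t=1}^T\eta_t .
\end{equation*}
In particular, if $\Xi>0$ and $\eta_t=\pi/(\Xi\sqrt T)$, the gap per slot is at most $\pi(\Xi+\Psi)/\sqrt T$.
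\end{theorem}

Theorem \ref{thm:mu} is Theorem 2 of \cite{source}, and we prove it in Appendix \ref{app:mu}.
The ordering of the step sizes is not stated in \cite{source}, but its proof uses it.
Section \ref{sec:examples} shows that it cannot be dropped.

\section{ESP Pricing Problem}\label{sec:esp}
Fix $\epsilon>0$, and let
\begin{equation*}
L\triangleq\log_{1+\epsilon}\frac{\bar E}{\pmin},\quad K\triangleq\lfloor L\rfloor,\quad p(k)\triangleq\pmin(1+\epsilon)^k .
\end{equation*}
For $K\ge1$, $\gamma\in(0,1)$, and $\delta>0$, the guarantee in Theorem 3 of \cite{source} reads
\begin{equation}\label{eq:target}
\Ex[\VE]\ge\frac{(1-\gamma)(1-\delta/2)}{1+\epsilon}V^\star-\Phi,
\end{equation}
where
\begin{equation*}
\Phi\triangleq\frac{1-\gamma}{\gamma\delta}\,\bar M\ln L,\qquad
\bar M\triangleq\frac{1+\epsilon}{\epsilon}N\bar E\bar c .
\end{equation*}

\subsection{Pricing Policy}
\subsubsection{Price Discretization}
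Our policy $\mathcal R$ uses the candidates $p(0),\dots,p(K)$.
Candidate $k$ can earn at most $N\bar c\,p(k)$ in one slot.
We denote the sum of these amounts and their shares by
\begin{equation}\label{eq:M}
M\triangleq N\bar c\sum_kp(k),\qquad \sigma_k\triangleq\frac{N\bar c\,p(k)}{M}.
\end{equation}
Summing the geometric series gives $M\le\bar M$.

\subsubsection{Basic Idea}
The policy keeps an unbiased estimate $Y_t(k)$ of what candidate $k$ would have earned before slot $t$.
For a parameter $\nu\in(0,1)$ and $b\triangleq M/\nu$, it bounds all these estimates from above by
\begin{equation}\label{eq:F}
F_t\triangleq\min_{\Lambda>\max_kY_t(k)}\Big\{\Lambda+\sum_k\frac{\sigma_kb^2}{\Lambda-Y_t(k)}\Big\}.
\end{equation}
The prices are drawn so that every increase of $F_t$ is paid for by actual revenue.

\subsubsection{Policy Description}
Algorithm \ref{alg:R} states the policy.
The expression in (\ref{eq:F}) tends to $+\infty$ at both ends of its interval, so it has a minimizer $\Lambda_t$.
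Its derivative vanishes there, which means that $\sum_k\sigma_kw_t(k)^2=1$ in Line 3.
Hence $\rho_t$ in Line 4 is a probability distribution.

\begin{algorithm}[t]
\caption{ESP's Pricing Policy $\mathcal R$}\label{alg:R}
Set $Y_1(k)=0$ for all $k$.\\
\For{$t=1$ \KwTo $T$}{
Find the minimizer $\Lambda_t$ in (\ref{eq:F}), and set $w_t(k)=b/(\Lambda_t-Y_t(k))$.\\
Offer each MU the price $p(k)$ with probability $\rho_t(k)=\sigma_k\big[(1-\frac\nu2)w_t(k)^2+\frac\nu2\big]$.\\
Let $V_t(k)$ be the total payment of the MUs who were offered $p(k)$.\\
Set $Y_{t+1}(k)=Y_t(k)+V_t(k)/\rho_t(k)$.
}
\end{algorithm}

\subsection{Performance Analysis}
We start with a bound that holds on every sample path.
All results of this section are proved in Appendix \ref{app:esp}.

\begin{lemma}\label{lem:path}
For every candidate $k$,
\begin{equation*}
\VE(\mathcal R)\ge(1-\nu)\big(Y_{T+1}(k)-2b\big).
\end{equation*}
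\end{lemma}

Lemma \ref{lem:path} contains the whole learning analysis.
Taking expectations and rounding the price gives the main theorem.

\begin{theorem}\label{thm:esp}
Under Assumption \ref{as:demand}, for all $\epsilon>0$ and $\nu\in(0,1)$,
\begin{equation*}
\Ex[\VE(\mathcal R)]\ge(1-\nu)\Big(\frac{V^\star}{1+\epsilon}-\frac{2\bar M}{\nu}\Big).
\end{equation*}
\end{theorem}

The loss in Theorem \ref{thm:esp} depends on neither $T$ nor $\pmin$.
For $\nu=\epsilon<1$, the bound is at least $(1-2\epsilon)V^\star-2N\bar E\bar c/\epsilon^2$.
In the setting of \cite{bkrw,bh}, this is a loss of $O(h/\epsilon^2)$.
We next translate the theorem into the parameters of \cite{source}.

\begin{corollary}\label{cor:source}
Suppose that Assumption \ref{as:demand} holds, $K\ge1$, $\gamma\in(0,1)$, and $\delta\in(0,2)$.
Define $\nu$ by $1-\nu=(1-\gamma)(1-\delta/2)$.
\begin{enumerate}
\item If $\ln L\ge\nu$, which always holds for $K\ge3$, then $\mathcal R$ satisfies (\ref{eq:target}), even with $\Phi$ reduced to $\nu\Phi/\ln L$.
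\item If $\ln L<\nu$, then a fixed price distribution satisfies (\ref{eq:target}), even with $\Phi$ reduced to $0$.
\end{enumerate}
\end{corollary}

For $\delta\ge2$, the right side of (\ref{eq:target}) is nonpositive, so Corollary \ref{cor:source} covers every nontrivial case.

Finally, we return to the policy $\mathcal P$ of \cite{source}.
It uses only $p(1),\dots,p(K)$, with the sum in (\ref{eq:M}) taken over these candidates.
In our notation, it is Algorithm \ref{alg:R} with Lines 3 and 4 replaced by the sampling rule
\begin{equation*}
\rho_t(k)=\frac{(1-\gamma)\,\omega_t(k)}{\sum_j\omega_t(j)}+\gamma\sigma_k,\quad
\omega_t(k)=(1+\delta)^{\gamma Y_t(k)/M}.
\end{equation*}

\begin{proposition}\label{prop:exp}
Under Assumption \ref{as:demand}, for $K\ge1$, $\gamma\in(0,1)$, and $\delta>0$, the policy $\mathcal P$ satisfies (\ref{eq:target}) with $V^\star$ replaced by $\sup_{p\ge p(1)}pD(p)$.
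\end{proposition}

In particular, $\mathcal P$ satisfies (\ref{eq:target}) as printed whenever some optimal price is at least $p(1)$.
The rounding step in \cite{source} assumes this.

\section{Numerical Examples}\label{sec:examples}
\textit{Size of the Loss:}
The experiments in \cite{source} use $(\epsilon,\delta,\gamma)=(\frac13,\frac16,\frac1{12})$, for which $\Phi=264\,N\bar E\bar c\ln L$.
Theorem \ref{thm:esp} with $\nu=23/144$ gives the same revenue fraction with a loss below $42.1\,N\bar E\bar c$.

\textit{The Missing Minimum Price:}
Take $N=\pmin=\epsilon=1$, $\bar c=8$, $c_t=2$, $d_t=r_t=0$, $U_t(x)=8\sqrt x$, and $E_t(s)=s^2/2$.
Then $\bar E=8$ and $K=3$.
The MU maximizes $8\sqrt x-2(x-z)^2-2pz$, so he chooses $x=1$ and offloads the volume $[2-p]^+$.
Hence $V^\star=T$, attained at $p=1$.
The policy $\mathcal P$ offers only the prices $2$, $4$, and $8$, and earns nothing.
It therefore violates (\ref{eq:target}) for every $\delta<2$ once $T$ is large.

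\textit{Unordered Step Sizes:}
Take $\pi=2$, $Q=\bar r=c_t=0$, $d_t=\bar d=1$, $U_t(x)=x$, and $E_t(0)=0$.
The optimum is $x_t^*=0$, so $\Xi=1$ and $\Psi=0$.
Let $\eta_t=1/T$ for $t<T$ and $\eta_T=1$.
Then $\lambda_t<1$ and $\hat x_t=1$ in every slot.
The payoff gap is $T$, whereas the expression in Theorem \ref{thm:mu} is below $3$.

\section{Conclusion and Future Work}\label{sec:end}
With reciprocal weights, the pricing guarantee of \cite{source} follows from a completed square and loses its doubly logarithmic factor.
With nonincreasing step sizes, the MU's guarantee follows from one Lyapunov function.
Two questions remain.
\begin{itemize}
\item Can an equally short argument make the loss scale with the best price, as in \cite{multi}?
\item When demand depends on past prices, can the ESP compete with the revenue that a fixed price would have earned had it been used from the first slot?
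\end{itemize}

\appendices

\section{}\label{app:model}
This appendix connects our formulation to that of \cite{source}.

\textit{Demand.}
Suppose that an MU maximizes a price-independent objective minus $p$ times his offloaded volume.
This covers both the choice (\ref{eq:greedy}) and the off-line optimum at a constant price.
Let $v$ and $v'$ be his volumes at the prices $p<p'$.
Adding the two optimality inequalities gives $(p'-p)(v-v')\ge0$, so $D$ is nonincreasing.
Resetting $z_t$ to $0$ saves $pc_tz_t$, adds at most $\bar Ec_tz_t$ of local cost, and uses no extra data.
Hence nothing is offloaded when $p>\bar E$.
Finally, $\lambda_t$ depends only on earlier slots, so the curve given by (\ref{eq:greedy}) is fixed before the price is drawn.

\textit{Closed Form.}
The concave objective in (\ref{eq:greedy}) has the partial derivatives
\begin{align*}
\partial_x&=U_t'(x)-c_tE_t'\big((x-z)c_t\big)-\lambda_td_t,\\
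\partial_z&=c_tE_t'\big((x-z)c_t\big)-p_tc_t-\lambda_tr_t .
\end{align*}
A feasible point is a maximizer if $\partial_x\ge0$, with equality unless $x=1$, and $\partial_z\le0$, with equality unless $z=0$.
Regimes I--IV of \cite{source} are the four ways to meet these conditions, namely $(x,z)=(1,0)$; $x=1$ and $\partial_z=0$; $\partial_x=\partial_z=0$; and $\partial_x=z=0$.

\section{}\label{app:mu}
\begin{proof}[\textbf{Proof of Theorem \ref{thm:mu}}]
Let $g_t\triangleq h_t(\hat a_t)-q$, so that $|g_t|\le\Xi$.
Choose $\mu\in\{0,\pi\}$ such that the overage payment of $\hat a$ equals $\mu\sum_tg_t$.
The overage payment of $a^*$ is $\pi[-T\bar l]^+\ge-\sum_t\lambda_t\bar l$.
Moreover, (\ref{eq:greedy}) gives $f_t(a_t^*)-f_t(\hat a_t)\le-\lambda_t(l_t+g_t)$.
Since $\bar l-l_t=C_t-C_{t-1}$, we obtain
\begin{equation}\label{eq:gap}
S(a^*)-S(\hat a)\le\sum_{t=1}^T\big[(\mu-\lambda_t)g_t+\lambda_t(C_t-C_{t-1})\big].
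\end{equation}
With $\eta_0\triangleq\eta_1$, define
\begin{equation*}
\Gamma_t\triangleq\frac{\pi^2-(\lambda_{t+1}-\mu)^2}{2\eta_t}+\lambda_{t+1}C_t,\quad 0\le t\le T.
\end{equation*}
The numerator is nonnegative and $\eta_t\le\eta_{t-1}$.
The projection in (\ref{eq:update}) gives $|\lambda_{t+1}-\mu|\le|\lambda_t+\eta_tg_t-\mu|$ and $|\lambda_{t+1}-\lambda_t|\le\eta_t\Xi$.
Therefore,
\begin{align*}
\Gamma_t-\Gamma_{t-1}
&\ge\frac{(\lambda_t-\mu)^2-(\lambda_t+\eta_tg_t-\mu)^2}{2\eta_t}\\
&\qquad+\lambda_t(C_t-C_{t-1})+(\lambda_{t+1}-\lambda_t)C_t\\
&\ge(\mu-\lambda_t)g_t+\lambda_t(C_t-C_{t-1})\\
&\qquad-\eta_t\big(\Xi^2/2+\Xi\Psi\big).
\end{align*}
Because $C_0=C_T=0$, we have $\Gamma_T-\Gamma_0\le\pi^2/(2\eta_T)$.
Summing over $t$ and using (\ref{eq:gap}) proves the first claim.
The second follows by substitution.
\end{proof}

\section{}\label{app:esp}
\begin{proof}[\textbf{Proof of Lemma \ref{lem:path}}]
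Fix $t$ and $k$, and write $\sigma,w,\rho,V$ for $\sigma_k,w_t(k),\rho_t(k),V_t(k)$.
Since $0\le V\le M\sigma=\nu b\sigma$,
\begin{equation}\label{eq:square}
\rho-\frac{Vw}{b}\ \ge\ (1-\nu)\sigma w^2+\frac{\nu\sigma}{2}(w-1)^2\ \ge\ (1-\nu)\sigma w^2 .
\end{equation}
In particular, $\Lambda_t-Y_{t+1}(k)=b/w-V/\rho>0$.
So $\Lambda_t$ is still admissible in the minimum that defines $F_{t+1}$.
At this point, the $k$-th term of (\ref{eq:F}) grows by
\begin{equation*}
\frac{\sigma b^2}{b/w-V/\rho}-\frac{\sigma b^2}{b/w}
=\frac{\sigma w^2\,V}{\rho-Vw/b}\le\frac{V}{1-\nu},
\end{equation*}
where the inequality is (\ref{eq:square}).
Summing over $k$ and $t$ gives $F_{T+1}\le F_1+\VE(\mathcal R)/(1-\nu)$.
Finally, $F_{T+1}\ge Y_{T+1}(k)$ and $F_1=\min_{\Lambda>0}(\Lambda+b^2/\Lambda)=2b$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:esp}}]
Given the past and the curves of slot $t$, each MU is offered $p(k)$ with probability $\rho_t(k)$.
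Hence $\Ex[Y_{T+1}(k)]=p(k)D(p(k))$.
Since $p(K+1)>\bar E$, every $p\in[\pmin,\bar E]$ has a candidate $k$ with $p(k)\le p<(1+\epsilon)p(k)$.
As $D$ is nonincreasing, this candidate satisfies
\begin{equation}\label{eq:round}
\Ex[Y_{T+1}(k)]\ge\frac{pD(p)}{1+\epsilon}.
\end{equation}
Prices above $\bar E$ earn nothing.
Take expectations in Lemma \ref{lem:path}, use $b\le\bar M/\nu$, and take the supremum over $p$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:source}}]
We have $\nu=\gamma(1-\delta/2)+\delta/2$.
The inequality $(s+s')^2\ge4ss'$ gives $\nu^2\ge2\gamma\delta(1-\nu)/(1-\gamma)$.
Thus the loss in Theorem \ref{thm:esp} satisfies
\begin{equation*}
\frac{2(1-\nu)}{\nu}\bar M\le\nu\,\frac{1-\gamma}{\gamma\delta}\bar M,
\end{equation*}
which proves the first case.

For the second case, we use the standard logarithmic randomization (cf. \cite{bq}).
Let $\ell\triangleq\ln(\bar E/\pmin)\le L\epsilon$.
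In each slot, offer the price $\pmin e^{\max\{\zeta,0\}}$, with a fresh $\zeta$ uniform on $[-1,\ell]$.
As $D$ is nonincreasing, the expected revenue is
\begin{equation*}
\frac{\pmin D(\pmin)+\int_{\pmin}^{\bar E}D(p)\,dp}{1+\ell}\ge\frac{V^\star}{1+\ell}\ge\frac{V^\star}{L(1+\epsilon)} .
\end{equation*}
The claim follows from $1/L>e^{-\nu}\ge1-\nu$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:exp}}]
This is the argument of \cite{exp3,bh,source}.
Let $\Omega_t\triangleq\sum_k\omega_t(k)$ and $X_k\triangleq\gamma V_t(k)/(M\rho_t(k))$.
Then $X_k\in[0,1]$, because $V_t(k)\le M\sigma_k$ and $\rho_t(k)\ge\gamma\sigma_k$.
Using $(1+\delta)^{X_k}\le1+\delta X_k$ and $\omega_t(k)/\Omega_t\le\rho_t(k)/(1-\gamma)$, we get
\begin{equation*}
\ln\frac{\Omega_{t+1}}{\Omega_t}\le\delta\sum_k\frac{\omega_t(k)}{\Omega_t}X_k\le\frac{\gamma\delta}{(1-\gamma)M}\sum_kV_t(k).
\end{equation*}
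Sum over $t$, and use $\Omega_1=K$ and $\Omega_{T+1}\ge\omega_{T+1}(k)$.
This yields
\begin{equation*}
\VE(\mathcal P)\ge(1-\gamma)\frac{\ln(1+\delta)}{\delta}Y_{T+1}(k)-\frac{1-\gamma}{\gamma\delta}M\ln K .
\end{equation*}
The subtracted term is at most $\Phi$.
The derivation of (\ref{eq:round}) applies to $\mathcal P$ for every $p\in[p(1),\bar E]$.
Taking expectations and using $\ln(1+\delta)\ge\delta-\delta^2/2$ finishes the proof.
\end{proof}

\end{document}
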